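\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Law}{Law}
\newcommand{\E}{\mathds{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}_N}
\newcommand{\then}[1]{\mathbin{\triangleright_{#1}}}

\begin{document}
\title{Finite-Memory Control under Mixing Noise:\\ Exact Conditions and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a controlled system driven by a hidden stationary noise, and ask when the last $N$ states and controls can replace the whole history. We show that this is possible for all plants with nondegenerate transitions if and only if the noise is absolutely regular. No Markov property, continuity or contraction is needed. If the transition kernel has a component of weight $\epsilon$ that does not depend on the noise, then for any $\kappa<1$ the filtering error can be made at most six times the mixing coefficient at lag $\kappa\log_{1/\epsilon}N$, plus a negative power of $N$, uniformly over policies. We prove that the logarithmic lag is unavoidable, whatever the mixing rate. This gives van Handel's filter stability theorem a rate and extends it to feedback control. For noise with a positive kernel, we also give a necessary and sufficient condition for stability over all plants, degenerate ones included. The results yield performance guarantees for finite-memory policies and for Q-learning.
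\end{abstract}

\section{Introduction}
When the disturbance acting on a system is correlated in time, every past transition carries information about the disturbances to come, and an optimal controller may have to keep its whole history. Practical controllers keep a finite window. Leon and Kara \cite{LK} asked for which noise processes this is harmless. They showed that it is when the noise kernel depends on its past through coefficients that decay exponentially and are small enough to give a contraction. In this paper we find necessary and sufficient conditions for the underlying filter stability property, and we determine how long the window must be in the worst case.

Let $\mathds X,\mathds U,\mathds W$ be standard Borel spaces, and let $(w_n)_{n\in\mathds Z}$ be any stationary $\mathds W$-valued process. We write $\Pi$ for its law, and $\Pi_-$ and $\Pi_+$ for the laws of the past $w_{<0}$ and the future $w_{\ge0}$. Given the noise sequence and the history, the state moves according to
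\[
x_{n+1}\sim\T(\cdot\mid x_n,u_n,w_n).
\]
We call $\T$ the \emph{plant}. Dirac kernels give the model $x_{n+1}=f(x_n,u_n,w_n)$ of \cite{LK}. Kernels that depend only on $w_n$ give the classical filtering model with signal $w$.

The controller does not see the noise. Its information at time $n$ is
\[
I_n=(\zeta,x_{[0:n]},u_{[0:n-1]}),
\]
where $\zeta$ is side information, possibly trivial. We allow any \emph{initialization} $(\zeta,x_0)$ that is conditionally independent of $w_{\ge0}$ given $w_{<0}$. A policy $\gamma$ draws $u_n$ from a kernel $\gamma_n(\cdot\mid I_n)$. The stage cost $c(x,u)$ takes values in $[0,1]$, and $\beta\in(0,1)$ is the discount factor.

We use the distance $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, which is half of the one in \cite{LK}. The mixing coefficients of the noise are
\[
b(\ell)=\big\|\Law(w_{<0},w_{\ge\ell})-\Law(w_{<0})\otimes\Law(w_{\ge\ell})\big\|,
\]
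and the noise is \emph{absolutely regular} if $b(\ell)\to0$. The window at time $n$ is $h_n=(x_{[n-N:n]},u_{[n-N:n-1]})$. A \emph{window filter} is a kernel $\phi$ from windows to $\mathds W^{\mathds N}$. Its error is
\begin{equation}\label{err}
\Err(\phi)=\sup\ \E\big\|P(w_{\ge n}\in\cdot\mid I_n)-\phi(\cdot\mid h_n)\big\|,
\end{equation}
where the supremum runs over all $n\ge N$, all policies and all initializations. Thus one filter must serve every policy, and it must predict the entire future of the noise.

\subsection{Literature Review}
The question of whether a filter inherits the ergodicity of its signal goes back to Kunita \cite{Kunita}, whose argument was found to have a gap \cite{BCL}. Van Handel \cite{vH09} proved stability for Markov signals that are ergodic in total variation and are observed through a positive likelihood. Tong and van Handel \cite{TvH} extended this to absolutely regular signals and more general observation models. The conclusion can fail for degenerate observations \cite{Kaijser,BCL} and under weaker forms of ergodicity \cite{vH12}. These stability theorems give no rate and allow no control.

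Rates are known for Markov signals under bounds on the transition density \cite{AZ,CL} or under drift conditions \cite{DFMP}. With control, the known results use contraction or observability \cite{MY,GMR}, and they are the basis of finite-window approximation and learning \cite{KY23,JK}. The closest work is \cite{LK}, which carries the contraction approach over to chains of infinite order and obtains the rate $\sqrt N\rho^{\sqrt N}$ for the next noise value. That rate is faster than ours where it applies, and our theorems do not contain it. We know of no earlier bound that involves the signal only through its mixing coefficients, even without control.

For chains of infinite order, square summable variations imply uniqueness of the stationary law \cite{JO}, and square summability is closely tied to absolute regularity \cite{GGT}. A function of such a chain need not have a continuous kernel \cite{JOP}, so it matters that \eqref{err} is an average over histories. When the noise is fully observed, stability is the merging of opinions studied in \cite{BD,KL}.

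Three ideas that we use come from other areas: planting a structure that cannot be detected \cite{AC}, the $\ln M$ bound on the regret of a Bayes mixture of $M$ models \cite{CBL}, and secret sharing for general access structures \cite{ISN}.

\subsection{Contributions}
Section \ref{sec:filter} contains the main result. If $\T(\cdot\mid x,u,w)\ge\epsilon\,\nu(\cdot\mid x,u)$ for some kernel $\nu$, then for every $\ell\ge1$ and $N\ge3$ there is a window filter with
\begin{equation}\label{headline}
\Err(\phi)\le 6\,b(\ell)+6\Big(\frac{\ell\,\epsilon^{-\ell}\ln N}{N}\Big)^{1/4}.
\end{equation}
Theorem \ref{thm:main} proves this in a form that also covers general positive likelihoods. It follows that absolute regularity is necessary and sufficient for stability over the class of nondegenerate plants. The proof shows that the filter is stable whenever a restart of the noise at a random time cannot be detected.

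The same principle handles arbitrary plants (Theorem \ref{thm:all}). For noise with a positive kernel, the restarted Bayes filter used in \cite{LK} is stable uniformly over all plants exactly when $\Pi$ is equivalent to $\Pi_-\otimes\Pi_+$ (Corollary \ref{cor:iff}).

In Section \ref{sec:control} we turn these bounds into guarantees for window policies. We also prove a lower bound, valid for every window filter and every window policy, which shows that the lag $\log_{1/\epsilon}N$ is optimal (Theorem \ref{thm:lower}). For example, the worst-case error under $b(\ell)=O(\ell^{-s})$ is of exact order $(\log N)^{-s}$. Section \ref{sec:learn} shows that, for finite plants with positive transitions, finite-window Q-learning is near optimal under every absolutely regular noise.

\section{Stability of Window Filters}\label{sec:filter}
The history $I_k$ is conditionally independent of $w_{\ge k}$ given $w_{<k}$. By stationarity, we may therefore absorb everything before the window into $\zeta$ and take $n=N$ in \eqref{err}. We do so throughout this section. We write $h_t=(x_{[0:t]},u_{[0:t-1]})$ for $t\le N$, put $F=w_{\ge N}$, and let $P$ denote the true law. For two laws of $(I_N,F)$, we write $\|\cdot\|_t$ for the distance between their $I_t$-marginals.

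Suppose that $Q$ is a law of $(I_N,F)$ under which $F$ has conditional law $\phi(\cdot\mid h_N)$ given $I_N$. Then
\begin{equation}\label{two}
\E\big\|P(F\in\cdot\mid I_N)-\phi(\cdot\mid h_N)\big\|\le2\|P-Q\|.
\end{equation}
Indeed, the left side is the distance from $P$ to the law that draws $I_N$ from $P$ and then $F$ from $\phi$, and the latter law is at distance $\|P-Q\|_N$ from $Q$. Our task is to construct such a $Q$ close to $P$.

\subsection{Undetectable Restarts}
\begin{definition}
A \emph{simulator from time $k$} is a list $S$ of kernels $q_t(dx_{t+1}\mid h_t,u_t)$, $k\le t<N$, together with a terminal kernel $q_N(dF\mid h_N)$. Given a policy $\gamma$ and a law $Q$, we write $Q\then{k}S$ for the law of $(I_N,F)$ obtained by drawing $I_k$ from $Q$, the later controls from $\gamma$, and the later states and $F$ from $S$.
\end{definition}

A simulator sees only the window, while the policy may use all of $I_t$. The map $Q\mapsto Q\then kS$ is affine and satisfies
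\begin{equation}\label{contract}
\|Q\then kS-Q'\then kS\|\le\|Q-Q'\|_k .
\end{equation}
Under $Q\then kS$, the conditional law of $F$ given $I_N$ is the terminal kernel of $S$.

\begin{lemma}\label{lem:mix}
Let $S_1,\dots,S_M$ be simulators from time $k$. There is a simulator $\bar S$ from time $k$, called their mixture, such that the following hold for every policy and every law $Q$.
\begin{enumerate}
\item[(i)] $Q\then k\bar S=\frac1M\sum_iQ\then kS_i$.
\item[(ii)] If $Q_i=Q\then kS_i$ and $k=t_1<\dots<t_{J+1}\le N$, then
\[
\frac1J\sum_{j=1}^J\big\|Q_i-Q_i\then{t_j}\bar S\big\|_{t_{j+1}}\le\sqrt{\frac{\ln M}{2J}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_{i,t}$ be the kernels of $S_i$. For $t<N$, let $g_{i,t}(h_t,u_t,x_{t+1})$ be a jointly measurable density of $q_{i,t}$ with respect to $\sum_{i'}q_{i',t}$. Let $\lambda_t$ be the probability vector with
\[
\lambda_t(i)\propto\prod_{k\le s<t}g_{i,s},
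\]
taken to be uniform if all these products vanish. It is a function of $h_t$. Define $\bar S$ by $\bar q_t=\sum_i\lambda_t(i)q_{i,t}$ for $k\le t\le N$.

Draw an index uniformly, independently of $I_k$, and run the corresponding simulator. The policy contributes the same factor to the likelihood of every index, so $\lambda_t$ is the posterior of the index given $(I_t,u_t)$. The next state, and finally $F$, therefore have the conditional laws $\bar q_t$. This proves (i).

Under $Q_i$ we have, almost surely, $\lambda_t(i)>0$ and $dq_{i,t}/d\bar q_t=\lambda_{t+1}(i)/\lambda_t(i)$. The relative entropy of the $I_{t_{j+1}}$-marginal of $Q_i$ with respect to that of $Q_i\then{t_j}\bar S$ is thus
\[
\E_{Q_i}\ln\frac{\lambda_{t_{j+1}}(i)}{\lambda_{t_j}(i)}.
\]
These $J$ nonnegative numbers add up to at most $\ln M$, because $\lambda_k(i)=1/M$. The inequalities of Pinsker and Cauchy--Schwarz give (ii).
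\end{proof}

The next result is the core of the paper. Its hypothesis says that we can hand the system over to a simulator at a random time without being noticed. This does not immediately give stability, since the posterior of the handover time may depend on the old data. We use the hypothesis twice. A first handover shows that the states can be predicted from the window over a later interval. A second handover, inside that interval, then removes the dependence on the old data.

\begin{prop}\label{prop:key}
Let $J\ge1$ and $0=t_0<t_1<\dots<t_{J+1}\le N$. For $0\le j\le J$, let $G_j\subset[t_j,t_{j+1})$ consist of $M$ times, and for each such time $k$ let $S_k$ be a simulator from time $k$. Suppose that, for every policy and initialization,
\begin{equation}\label{hidden}
\Big\|P-\frac1M\sum_{k\in G_j}P\then kS_k\Big\|\le\delta,\qquad 0\le j\le J.
\end{equation}
Then there is a window filter with $\Err(\phi)\le6\delta+\sqrt{2\ln M/J}$.
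\end{prop}
\begin{proof}
Regard the $S_k$, $k\in G_0$, as simulators from time $t_1$, and let $\bar S$ be their mixture. For $1\le j\le J$ put
\[
e_j=\big\|P-P\then{t_j}\bar S\big\|_{t_{j+1}}.
\]
Write $P_k=P\then kS_k$. By \eqref{hidden} for $G_0$, \eqref{contract} and convexity,
\[
e_j\le2\delta+\frac1M\sum_{k\in G_0}\big\|P_k-P_k\then{t_j}\bar S\big\|_{t_{j+1}}.
\]
For $k\in G_0$ we have $P_k=P_k\then{t_1}S_k$, so Lemma \ref{lem:mix}(ii) yields
\begin{equation}\label{ej}
\frac1J\sum_{j=1}^Je_j\le2\delta+\sqrt{\frac{\ln M}{2J}}.
\end{equation}

Now fix $j\ge1$. For $k\in G_j$, let $S_k'$ be the simulator from time $t_j$ that uses the kernels of $\bar S$ before time $k$ and those of $S_k$ from time $k$ on. Then
\[
P\then{t_j}S'_k=(P\then{t_j}\bar S)\then kS_k,
\]
which is within $e_j$ of $P_k$ by \eqref{contract}. Let $R_j$ be the mixture of the $S'_k$, $k\in G_j$. Lemma \ref{lem:mix}(i) and \eqref{hidden} for $G_j$ give
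\[
\|P-P\then{t_j}R_j\|\le\delta+e_j .
\]
Let $\phi_j$ be the terminal kernel of $R_j$, and set $\phi=\frac1J\sum_{j=1}^J\phi_j$. This filter depends on neither the policy nor the initialization. By \eqref{two} and convexity, its expected error is at most $\frac2J\sum_j(\delta+e_j)$, and \eqref{ej} finishes the proof.
\end{proof}

The simulators below drive the plant with a fresh noise sequence, independent of the history. Their kernels are the predictions of the Bayes recursion for that sequence. This recursion uses only the states and controls since the restart, and does not depend on the policy.

\subsection{Nondegenerate Plants}
\begin{assumption}\label{ass:nd}
There are a kernel $\nu(\cdot\mid x,u)$ and measurable functions $\alpha_r:\mathds W\to[0,1]$, $r\ge1$, with $\alpha(r):=\E\,\alpha_r(w_0)\to0$ as $r\to\infty$, such that for all $x,u,w$ and all Borel sets $A$,
\begin{equation}\label{N1}
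\nu(A\mid x,u)\le r\,\T(A\mid x,u,w)+\alpha_r(w).
\end{equation}
\end{assumption}

We say that the assumption holds \emph{in both directions} if also
\begin{equation}\label{N2}
\T(A\mid x,u,w)\le r\,\nu(A\mid x,u)+\alpha_r(w).
\end{equation}
If $\T\ge\epsilon\nu$, then \eqref{N1} holds with $\alpha(1/\epsilon)=0$. Both directions hold for any sensor $\T(dx'\mid w)=g(w,x')\nu(dx')$ with $g>0$, by dominated convergence. They also hold for
\[
x_{n+1}=f(x_n,u_n)+g(x_n,u_n,w_n)+v_n,
\]
where the $v_n$ are i.i.d.\ nondegenerate Gaussian vectors and $|g(x,u,w)|$ is bounded by a finite measurable function of $w$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:nd} hold. For all integers $N\ge3$, $\ell\ge1$ and all $r\ge1$, there is a window filter with
\[
\Err(\phi)\le6\Big[b(\ell)+\ell\,\alpha(r)+\Big(\frac{\ell\,r^\ell\ln N}{N}\Big)^{1/4}\Big].
\]
\end{theorem}
\begin{proof}
Take integers $M,J\ge1$ with $(J+1)M\ell\le N$, and put
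\[
t_j=jM\ell,\qquad G_j=\{t_j+i\ell:0\le i<M\}.
\]
Let $S_k$ draw the $\ell$ transitions at times $k,\dots,k+\ell-1$ from $\nu$. After that, it drives the plant with a fresh stationary copy of the noise, which also supplies $F$.

We verify \eqref{hidden} in two steps. Let $B_k$ be the law of the system in which the same $\ell$ transitions are drawn from $\nu$, but the true noise is kept. Under both $B_k$ and $P\then kS_k$, the pair $(I_N,F)$ is produced from $(w_{<k},w_{\ge k+\ell})$ by one and the same kernel. The two parts of the noise have their joint law in the first case and are independent in the second. Hence, as laws of $(I_N,F)$,
\begin{equation}\label{step1}
\|B_k-P\then kS_k\|\le b(\ell).
\end{equation}

Next we compare $P$ with the average of the $B_k$, as laws of $(w,I_N)$. By \eqref{N1}, the measure $\nu\wedge r\T$ has mass at least $1-\alpha_r(w)$. Let $\rho\le r$ be a jointly measurable density of it with respect to $\T$, and put
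\[
L_k=\prod_{t=k}^{k+\ell-1}\rho(x_t,u_t,w_t,x_{t+1}),\qquad m_k=\E[L_k\mid w,I_k].
\]
Since $\nu\ge\rho\T$, we have $B_k\ge L_kP$. Moreover,
\[
1-\sum_{t=k}^{k+\ell-1}\alpha_r(w_t)\le m_k\le1,\qquad \E L_k^2\le r^\ell\,\E L_k\le r^\ell .
\]
The blocks are disjoint, so the variables $L_k-m_k$, $k\in G_j$, are martingale differences. Writing bars for averages over $G_j$, we obtain
\begin{equation}\label{step2}
\|P-\bar B\|\le\E(1-\bar L)^+\le\E(1-\bar m)+\tfrac12\E|\bar L-\bar m|\le\ell\alpha(r)+\tfrac12\sqrt{r^\ell/M}.
\end{equation}
By \eqref{step1}, \eqref{step2} and Proposition \ref{prop:key}, some window filter satisfies
\begin{equation}\label{raw}
\Err(\phi)\le6b(\ell)+6\ell\alpha(r)+3\sqrt{r^\ell/M}+\sqrt{2\ln M/J}.
\end{equation}

Let $\vartheta=(\ell r^\ell\ln N/N)^{1/4}$. The claim is trivial if $\vartheta>1/6$. Otherwise take $M=\lceil r^\ell/\vartheta^2\rceil$ and $J=\lfloor N/(M\ell)\rfloor-1$. Then $N/(M\ell)\ge\frac{36}{37}\vartheta^{-2}\ln N$, which gives $M\le N$ and $J\ge\frac12\vartheta^{-2}\ln N$. The last two terms of \eqref{raw} are then at most $3\vartheta$ and $2\vartheta$.
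\end{proof}

\begin{corollary}\label{cor:ar}
The noise is absolutely regular if and only if $\inf_\phi\Err(\phi)\to0$ for every plant that satisfies Assumption \ref{ass:nd}. In that case the convergence is uniform over plants with a common function $\alpha$.
\end{corollary}
\begin{proof}
If $b(\ell)\to0$, choose first $\ell$, then $r$, then $N$ in Theorem \ref{thm:main}. Conversely, let $\mathds X$ and $\mathds U$ be single points and let $\zeta=w_{<0}$. A window filter is then a fixed measure, and
\[
b(N)\le\E\|P(F\in\cdot\mid\zeta)-\phi\|+\|\phi-\Law(F)\|\le2\Err(\phi).\qedhere
\]
\end{proof}

\begin{remark}
For an uncontrolled sensor with positive likelihood, apply Theorem \ref{thm:main} with and without the side information $w_{<0}$. This gives
\[
\E\big\|P(w_{\ge N}\in\cdot\mid w_{<0},x_{[1:N]})-P(w_{\ge N}\in\cdot\mid x_{[1:N]})\big\|\le2\Err(\phi).
\]
For absolutely regular signals, convergence of the left side to zero is the stationary form of the stability theorems of \cite{vH09,TvH}. The argument above is an independent proof, with a rate.
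\end{remark}

\subsection{Arbitrary Plants}
Absolute regularity does not suffice for degenerate plants. In a standard example of the type in \cite{Kaijser}, $w_n=(\eta_{n-1},\eta_n)$ for i.i.d.\ fair bits $\eta_n$, and $x_{n+1}=\eta_{n-1}\oplus\eta_n$. Here $b(1)=0$, yet a controller that is told $\eta_{-1}$ knows $\eta_{n-1}$ at every time $n$, while the window says nothing about it. This cannot happen if some law of the future is compatible with almost every past. Let $\theta$ denote the shift.

\begin{theorem}\label{thm:all}
Suppose that $\Pi_-\otimes\mu\ll\Pi$ for some probability measure $\mu$ on $\mathds W^{\mathds N}$, with density $H$. Then
\[
\chi(M):=\E\Big|\frac1M\sum_{k=0}^{M-1}H(\theta^kw)-1\Big|\longrightarrow0 .
\]
For $N\ge4$ and $M=\lfloor\sqrt N\rfloor$, every plant has a window filter with
\[
\Err(\phi)\le3\chi(M)+\sqrt{\frac{2\ln M}{M-1}}.
\]
\end{theorem}
\begin{proof}
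An invariant event agrees $\Pi$-almost surely with an event of the past, and also with an event of the future. These two events then agree almost surely under $\Pi_-\otimes\mu$, where they are independent. So the first has probability $0$ or $1$. Thus $\Pi$ is ergodic, and $\chi(M)\to0$ by the mean ergodic theorem.

Take $J=M-1$ and $t_j=jM$, and let $G_j$ contain all times in $[t_j,t_{j+1})$. Let $S_k$ drive the plant from time $k$ on with a fresh sequence of law $\mu$. This multiplies the law of the noise by $H(\theta^kw)$, and leaves the conditional law of $I_N$ given the noise unchanged. Hence \eqref{hidden} holds with $\delta=\chi(M)/2$, and Proposition \ref{prop:key} applies.
\end{proof}

The bound depends on the noise alone. Its hypothesis holds for every stationary Markov chain with a one-step Doeblin minorization. It also holds under the equivalence of measures
\begin{equation}\label{equiv}
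\Pi\sim\Pi_-\otimes\Pi_+ ,
\end{equation}
which covers the following classes.
\begin{itemize}
\item Stationary Markov chains with a positive transition density.
\item Chains of infinite order on a finite alphabet whose kernel is bounded below and has square summable variations $v_k$. The laws of the future given any two pasts have relative entropy $O(\sum_kv_k^2)$, so they are equivalent.
\item Stationary Gaussian sequences whose log spectral density has Fourier coefficients $c_k$ with $\sum_k|k||c_k|^2<\infty$. Their past and future have finite mutual information \cite{IR}, and the Gaussian dichotomy gives \eqref{equiv}.
\end{itemize}

\subsection{The Restarted Bayes Filter}
The filter used in \cite{LK} places a prior on the noise past at the start of the window and updates it by Bayes' rule. We now show that it is stable as well.

Let $\Pi_p$ be the law of the future given the past $p$. We let the prior $\varrho$ on $w_{<0}$ depend on the first state of the window and on an independent random seed. We call it \emph{$K$-admissible} if, for each value of that state, its average over the seed is at most $K\Pi_-$. Examples are a family $\varrho_x\le K\Pi_-$, and the point mass at an independent copy of the past, for which $K=1$. Let $\phi^\varrho$ be the resulting filter. The expectation in $\Err(\phi^\varrho)$ includes the seed.

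\begin{theorem}\label{thm:bayes}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the noise satisfies \eqref{equiv}, and the plant is arbitrary;
\item[(b)] the noise is absolutely regular, and Assumption \ref{ass:nd} holds in both directions.
\end{enumerate}
Then $\Err(\phi^\varrho)\to0$ uniformly over $K$-admissible priors, for every $K\ge1$. The convergence is uniform over all plants in case (a), and over plants with a common $\alpha$ in case (b).
\end{theorem}
\begin{proof}
Fix a policy and an initialization, and include the seed in $\zeta$. Define a second system, with expectation $\E'$, as follows. The variable $I_0$ keeps its law, a past $p'$ is drawn from $\varrho$, and $w_{\ge0}$ is drawn from $\Pi_{p'}$. The plant and the policy are unchanged. In this system $\phi^\varrho$ is the conditional law of $F$ given $I_N$.

Since $\Law(p')\le K\Pi_-$, we can write $\Pi_-=K^{-1}\Law(p')+(1-K^{-1})\pi''$ for some probability measure $\pi''$. Toss a coin that selects the second system with probability $1/K$, and otherwise a system whose past has law $\pi''$. Add the coin to the side information. The combined system has noise law $\Pi$ and a valid initialization. Hence, for any window filter $\phi$, the variable $d=\|\phi^\varrho-\phi\|$ satisfies
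\begin{equation}\label{dprime}
\E'd\le K\Err(\phi).
\end{equation}
We claim that for each $\eta>0$ there is a constant $C$, depending only on $\eta$, $K$, $\Pi$ and, in case (b), $\alpha$, such that for all large $N$,
\begin{equation}\label{dom}
\E d\le\eta+C\,\E'd .
\end{equation}
Given this, $\Err(\phi^\varrho)\le\eta+(1+CK)\Err(\phi)$, and the result follows from Theorem \ref{thm:all} or Corollary \ref{cor:ar}.

In case (a), let $D>0$ be the density of $\Pi$ with respect to $\Pi^\otimes=\Pi_-\otimes\Pi_+$. Let $\bar d$ be the mean of $d$ when $w_{\ge0}\sim\Pi_+$ is independent of $I_0$ and of the pasts. Relative to that law, the two systems have densities $D(w_{<0},w_{\ge0})$ and $D(p',w_{\ge0})$. Since $0\le d\le1$,
\[
\E d\le\Pi(D>r)+r\bar d,\qquad \bar d\le K\,\Pi^\otimes(D<1/s)+s\,\E'd .
\]
Choosing $r$ and then $s$ large gives \eqref{dom}.

In case (b), let $\ell\le N$, and let $g(I_0,w_{\ge\ell})$ be the conditional mean of $d$ when the first $\ell$ transitions are drawn from $\nu$. Let $\tilde g(I_0,w_{\ge0})$ be its conditional mean under the plant itself. Both functions are the same in the two systems. By \eqref{N2}, the kernel $\T\wedge r\nu$ has mass at least $1-\alpha_r(w)$. Using it for $\ell$ steps, and arguing in the same way with \eqref{N1}, we get
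\[
\tilde g\le\min(1,r^\ell g)+\sum_{t=0}^{\ell-1}\alpha_r(w_t),\qquad g\le s^\ell\tilde g+\sum_{t=0}^{\ell-1}\alpha_s(w_t).
\]
The law of $(I_0,w_{\ge\ell})$ is within $b(\ell)$ of $\Law(I_0)\otimes\Pi_+$ in the true system, and within $Kb(\ell)$ of it in the second. Therefore
\[
\E d\le\ell\alpha(r)+(1+K)b(\ell)+r^\ell\,\E'g,\qquad \E'g\le K\ell\alpha(s)+s^\ell\,\E'd .
\]
Choosing $\ell$, then $r$, then $s$ large gives \eqref{dom}.
\end{proof}

In the next statement, $\mathcal K(\cdot\mid p)$ is the law of $w_0$ given the past $p$, and $\Pi_p$ is generated by $\mathcal K$.

\begin{corollary}\label{cor:iff}
Suppose that all the measures $\mathcal K(\cdot\mid p)$ are equivalent. Then the following are equivalent.
\begin{enumerate}
\item[(i)] $\Pi\sim\Pi_-\otimes\Pi_+$.
\item[(ii)] For every $K$, $\Err(\phi^\varrho)\to0$ uniformly over all plants and all $K$-admissible priors.
\item[(iii)] $\Err(\phi^\varrho)\to0$ for the single plant $x_{n+1}=w_n$, with $\varrho$ the point mass at an independent copy of the past.
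\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:bayes} shows that (i) implies (ii), and (iii) is a special case of (ii). For the last implication we argue as in \cite{KL}. Assume (iii) and take $\zeta=w_{<0}$. Let $e_N(p,p')$ be the mean error given the true past $p$ and the copy $p'$. By Fatou's lemma, $\liminf_Ne_N(p,p')=0$ for almost every pair.

Fix such a pair, and let $\Pi_{p'}(B)=0$. Then $\Pi_{p'}(B\mid w_{[0:N-1]})=0$ for $\Pi_{p'}$-almost every block. The same is true for $\Pi_p$-almost every block, because the laws of finite blocks are equivalent. Hence $\Pi_p(B)\le e_N(p,p')$ for all $N$, and so $\Pi_p\ll\Pi_{p'}$. Integrating over $p$ gives $\Pi_+\ll\Pi_{p'}$ for almost every $p'$. A $\Pi_+$-null set is $\Pi_{p'}$-null for almost every $p'$, so also $\Pi_p\ll\Pi_+$ for almost every $p$. This is (i).
\end{proof}

Thus, for a positive kernel, a filter that forgets when the noise is observed exactly also forgets, uniformly, however the plant and the policy conceal the noise.

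\section{Near Optimality of Window Policies}\label{sec:control}
A \emph{window policy} $\gamma'$ chooses $u_n$ using only $h_n$. We measure its loss by the worst expected cost of switching to it:
\[
\mathcal L(\gamma')=\sup\Big\{\E^{\gamma,\gamma'}\sum_{k\ge n}\beta^{k-n}c(x_k,u_k)-\E^{\gamma}\sum_{k\ge n}\beta^{k-n}c(x_k,u_k)\Big\}.
\]
Under $\E^{\gamma,\gamma'}$ the system follows $\gamma$ before time $n$ and $\gamma'$ from then on. The supremum runs over all $n\ge N$, all policies $\gamma$ and all initializations. The criterion of \cite{LK} corresponds to $n=N$, with $\gamma$ optimal from that time on.

\subsection{The Window Model}
A window filter defines a Markov decision process on windows. From the window $h$ with current state $x$, under the control $u$, the next state has law
\[
\hat\T(\cdot\mid h,u)=\int\T(\cdot\mid x,u,w_0)\,\phi(dw\mid h),
\]
and the window shifts to $h'$. Its value function solves
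\[
\hat J(h)=\inf_u\Big\{c(x,u)+\beta\int\hat J(h')\,\hat\T(dx'\mid h,u)\Big\}.
\]
Let $\gamma^N$ be a measurable minimizer, which exists if $\mathds U$ is finite. In general one can use universally measurable near-minimizers \cite{BS}, at an arbitrarily small extra loss. The following comparison is the one made in \cite{KY23,LK}. We include the short proof for a general window filter.

\begin{theorem}\label{thm:control}
For every window filter $\phi$,
\[
\mathcal L(\gamma^N)\le\frac{2\beta}{(1-\beta)^2}\,\Err(\phi).
\]
\end{theorem}
\begin{proof}
Along any trajectory,
\[
\sum_{k\ge n}\beta^{k-n}c(x_k,u_k)=\hat J(h_n)+\sum_{k\ge n}\beta^{k-n}\big[c(x_k,u_k)+\beta\hat J(h_{k+1})-\hat J(h_k)\big].
\]
Given $(I_k,u_k)$, the variable $w_k$ has law $P(w_k\in\cdot\mid I_k)$. Since $0\le\hat J\le1/(1-\beta)$, replacing this law by the one that $\phi$ predicts changes the mean of the $k$th bracket by at most $\beta\Err(\phi)/(1-\beta)$. After the replacement, the conditional mean of the bracket is nonnegative for every control, and is zero for the control chosen by $\gamma^N$. Finally, $h_n$ has the same law in the two systems being compared. Summing over $k$ in each system gives the bound.
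\end{proof}

\subsection{A Matching Lower Bound}
In \eqref{headline}, the window has to be exponentially long in the mixing lag. We now show that this is necessary.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1)$, and let $\frac12\ge\bar b(0)\ge\bar b(1)\ge\cdots$ be any positive sequence that tends to zero. There are a stationary noise with $b(\ell)\le\bar b(\ell)$ for all $\ell$, a plant with $\T\ge\epsilon\nu$, and a cost, with the following property. For every $N$, every window filter $\phi$ and every window policy $\gamma'$,
\[
\Err(\phi)\ge\frac{1-\epsilon}{6}\,\bar b(\ell_N),\qquad
\mathcal L(\gamma')\ge\frac{\beta(1-\epsilon)^2}{12}\,\bar b(\ell_N),
\]
where $\ell_N=\lfloor\log_{1/\epsilon}(4N+4)\rfloor$. No side information is needed, and the first bound already holds for the prediction of $w_n$ alone.
\end{theorem}
\begin{proof}
\emph{The noise.} Let $R(m)=\lfloor\epsilon^{-m}/2\rfloor$. For $m\ge1$, put
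\[
p_m=\frac{\bar b(m-1)-\bar b(m)}{R(m)}
\]
if $R(m)\ge1$, and $p_m=0$ otherwise. Let $(m_a)_{a\in\mathds Z}$ be i.i.d.\ marks, equal to $m\ge1$ with probability $p_m$ and to $0$ with the remaining probability. Consider the finite sets $S\subset\mathds Z$ with at least two elements. Such a set, with least element $a$, is \emph{active} if $\max S-a\le R(m_a)$ and its consecutive elements differ by at most $m_a$.

Given the marks, attach to the sets $S$ independent vectors $(z_{S,t})_{t\in S}$ with entries in the circle $\mathds R/\mathds Z$. The vector is uniform on $\{\sum_tz_{S,t}=0\}$ if $S$ is active, and uniform without constraint otherwise. We will use the following property repeatedly:
\begin{quote}
$(\ast)$ Whatever the marks are, deleting any one entry of a vector leaves i.i.d.\ uniform entries.
\end{quote}
Let $w_t=(z_{t+S,t})_{S\ni0}$. This is a stationary process with values in a countable product of circles.

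\emph{Its mixing coefficients.} Call $S$ \emph{crossing} if $\min S<0$ and $\max S\ge\ell$. Remove the constraints from all crossing sets. Then $w_{<0}$ and $w_{\ge\ell}$ become independent. Indeed, the other sets that meet $(-\infty,0)$ use only marks at negative times and do not meet $[\ell,\infty)$, while the other sets that meet $[\ell,\infty)$ use only the remaining marks.

By $(\ast)$, the removal changes the law of neither $w_{<0}$ nor $w_{\ge\ell}$. Given the marks, it does not change their joint law either, unless some active crossing set avoids $[0,\ell)$. That requires some $a<0$ with $m_a>\ell$ and $|a|\le R(m_a)$. Hence
\[
b(\ell)\le\sum_{m>\ell}p_mR(m)\le\bar b(\ell).
\]

\emph{The plant.} A control is a finite list of guesses, each naming a coordinate of $w_n$ and a value for it. With probability $1-\epsilon$, independently of everything else, $x_{n+1}=(u_n,w_n)$, and we say that time $n$ is \emph{received}. Otherwise $x_{n+1}$ is an erasure symbol. Thus $\T\ge\epsilon\nu$, where $\nu$ is the point mass at that symbol. The cost of a state $(u,w)$ is $0$ if some guess in $u$ is correct for $w$. All other states cost $1$. Start from the erasure symbol, and use empty lists before a large time $n$. The window $h_n$ then reveals only the received values among $w_{n-N-1},\dots,w_{n-1}$.

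\emph{What the full history predicts.} For each received $a\in[0,n-N-2]$, let $S_a$ consist of $n$ and the received times in $[a,n)$. Let $u^*$ be the list that contains, for each such $a$, the guess
\[
z_{S_a,n}=-\sum_{t\in S_a,\ t<n}z_{S_a,t}.
\]
This list is a function of $I_n$.

Let $A$ be the event that some $a\in[0,n-N-2]$ has $m_a>\ell_N$ and $n-a\le R(m_a)$. For $m>\ell_N$ we have $R(m)\ge2N+2$. As $n\to\infty$, the expected number of such $a$ therefore tends to
\[
\sum_{m>\ell_N}p_m\big(R(m)-N-1\big)\ge\tfrac12\bar b(\ell_N).
\]
The marks are independent, and $1-e^{-y/2}>y/3$ on $(0,1]$. So $P(A)\ge\bar b(\ell_N)/3$ for large $n$.

On $A$, take the least such $a$. With conditional probability at least
\[
(1-\epsilon)\big(1-R(m_a)\epsilon^{m_a}\big)\ge\frac{1-\epsilon}{2},
\]
time $a$ is received and no $m_a$ consecutive times in $(a,n)$ are erased. Let $A'\subset A$ be the event that this happens. On $A'$ the set $S_a$ is active, so $u^*$ contains a correct guess. We have $P(A')\ge(1-\epsilon)\bar b(\ell_N)/6$.

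\emph{The filter bound.} Fix the erasure pattern. By $(\ast)$, applied with the entry at time $n$ deleted, each value guessed in $u^*$ is uniform and independent of $h_n$, because it contains the term $z_{S_a,a}$ from outside the window. So $\phi(\cdot\mid h_n)$ almost surely gives probability zero to the set of values of $w_n$ for which $u^*$ contains a correct guess. The true filter gives this set a mean probability of at least $P(A')$. This proves the first bound.

\emph{The policy bound.} Let $A''$ be the event that no $a\in[n-N-1,n)$ has $n-a\le R(m_a)$. It is independent of $A'$, and
\[
P(A'')\ge1-\sum_mp_mR(m)\ge\tfrac12 .
\]
On $A''$, no active set that contains $n$ lies inside $[n-N-1,n]$. By $(\ast)$, given such marks and the erasure pattern, each coordinate of $w_n$ is uniform and independent of $h_n$. There are countably many coordinates, so on $A''$ the list chosen by $\gamma'$ at time $n$ almost surely contains no correct guess.

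Let $\gamma$ play the union of that list and $u^*$ at time $n$, and afterwards play what $\gamma'$ would have played. It can do so because the received noise values do not depend on the controls. The costs of the two policies differ only at time $n+1$. There the cost of $\gamma$ is never larger, and it is smaller by $1$ when $A'\cap A''$ occurs and time $n$ is received. Hence $\mathcal L(\gamma')\ge\beta(1-\epsilon)P(A')/2$.
\end{proof}

\subsection*{Discussion of the rate}
Fix $\epsilon$ and $\beta$. Consider the worst case over noises with $b\le\bar b$ and plants with $\T\ge\epsilon\nu$, either of the least filter error or of the least policy loss. For every $\kappa\in(0,1)$, Theorems \ref{thm:main}, \ref{thm:control} and \ref{thm:lower} place both quantities between constant multiples of
\[
\bar b\big(\lfloor\log_{1/\epsilon}(4N+4)\rfloor\big)\qquad\text{and}\qquad \bar b\big(\lfloor\kappa\log_{1/\epsilon}N\rfloor\big)+N^{-(1-\kappa)/5}.
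\]
If $\bar b(\ell)\asymp\ell^{-s}$, both are of exact order $(\log N)^{-s}$. If $\bar b(\ell)\asymp\exp(-\ell^s)$ with $0<s<1$, both equal $\exp\big(-(1+o(1))(\log_{1/\epsilon}N)^s\big)$, so the base of the logarithm is sharp as well. If $\bar b$ decays exponentially, both lie between two negative powers of $N$. In particular, an exponentially mixing noise need not have an exponentially stable filter.

\section{Learning}\label{sec:learn}
Let $\mathds X$ and $\mathds U$ be finite, and let the controls be drawn from an exploration kernel $\gamma_{\rm e}(u\mid x)>0$. Window Q-learning updates the visited pair by
\[
Q_{t+1}(h_t,u_t)=(1-\sigma_t)\,Q_t(h_t,u_t)+\sigma_t\Big(c(x_t,u_t)+\beta\min_uQ_t(h_{t+1},u)\Big),
\]
where $1/\sigma_t$ is one plus the number of visits to $(h_t,u_t)$ so far. We use the following result \cite[Theorem 2.1]{KY24}. If, almost surely, every pair is visited infinitely often and the empirical transition frequencies converge to a fixed kernel, then $Q_t$ converges almost surely to the optimal Q-function for that kernel.

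\begin{corollary}
Let the noise be absolutely regular, and let $\T(x'\mid x,u,w)>0$ for all arguments. Then window Q-learning converges almost surely for every $N$, and the greedy policies $\gamma^N$ of the limits satisfy $\mathcal L(\gamma^N)\to0$ as $N\to\infty$.
\end{corollary}
\begin{proof}
Put $\tau(w)=\min_{x,u,x'}\T(x'\mid x,u,w)>0$. Assumption \ref{ass:nd} holds in both directions, with $\nu$ uniform and $\alpha_r(w)=\mathds 1\{\tau(w)<1/r\}$.

Generate the controls and transitions from i.i.d.\ auxiliary variables, in such a way that with probability $|\mathds X|\tau(w_n)$ the next state is drawn uniformly, regardless of $(x_n,u_n)$. The noise and the auxiliary variables are jointly ergodic, so such draws occur infinitely often in both time directions. They define a stationary ergodic solution, in which the state is a function of past variables only. The actual trajectory coincides with this solution after a finite time. Every pair $(h,u)$ has positive stationary probability, so the cited result applies, with the stationary conditional law of $h_{t+1}$ given $(h_t,u_t)$ as the kernel.

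The exploration uses only the current state. As observed in \cite{LK}, this kernel is therefore the window model of $\phi^\varrho$, where $\varrho_x$ is the stationary law of $w_{<0}$ given $x_0=x$. This prior is $K$-admissible with $K=1/\min_xP(x_0=x)$, computed in the stationary regime, and $K$ does not depend on $N$. Theorems \ref{thm:bayes}(b) and \ref{thm:control} now give the claim.
\end{proof}

\section{Conclusion}
A finite window can replace the full history whenever a restart of the noise at a random time cannot be detected. This principle identifies absolute regularity as the exact condition for stability over nondegenerate plants, and it gives the worst-case rate. For a positive noise kernel and arbitrary plants, it identifies \eqref{equiv} as the exact condition for stability of the restarted Bayes filter.

Two quantitative questions remain open. Under exponential mixing, our upper and lower bounds have different powers of $N$. Also, the lower bound uses a continuous alphabet and a plant that does not satisfy \eqref{N2}, so faster rates may hold when the likelihoods are bounded above and below.

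\end{document}
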